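# Sparse Compositional Optimization without a Tolerance Term, at the Optimal Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the Area Under the ROC Curve (AUC) with a sparse nonlinear model leads to a finite-sum compositional problem under an ℓ₀ constraint. Wang, Liu, and Gu showed that their Compositional Stochastic Hard Thresholding (CSHT) algorithm converges linearly on this problem up to a positive tolerance, provided the target sparsity $k^*$ is relaxed by a factor of order $\kappa^4$. Under the same assumptions, we give an algorithm with no tolerance. It needs sparsity only $250\kappa_fk^*$, where $\kappa_f\le\kappa$ is the restricted condition number of the objective itself. It reaches relative accuracy $\epsilon$ with
$$O\big((n+\min\{n\sqrt{\kappa_f},\,n^{3/4}\sqrt{\kappa+\chi}\})\log(1/\epsilon)\big)$$
oracle calls, where $\chi$ measures sensitivity to errors in the inner function. With four times the sparsity, the tolerance becomes negative. We prove a matching lower bound for all randomized algorithms in the ill-conditioned, high-dimensional regime. It holds even when every sampled gradient, evaluated at the true inner value, is exact.

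## 1 Introduction

When positive examples are rare, as in fraud screening, a classifier is better judged by how it ranks examples than by how many it labels correctly. AUC measures the quality of this ranking. With many candidate features, one also wants a model that uses only a few of them, which calls for an ℓ₀ constraint.

Wang, Liu, and Gu (henceforth WLG) wrote nonlinear square-loss AUC maximization as a composition of two finite sums and proposed CSHT for the resulting sparse problem. Their Theorem 1 and Corollary 1 give
$$\mathbb E[f(\tilde w_{l})-f(w^*)]\le\tfrac{16}{17}\,\mathbb E[f(\tilde w_{l-1})-f(w^*)]+C$$
at sparsity $k\ge(9\kappa^2+8\kappa)(9\kappa^2+8\kappa-1)k^*$.

This guarantee has three limitations. The tolerance $C$ is positive unless $\nabla f(w^*)=0$. The sparsity grows as the fourth power of a condition number set by the worst sample. Each stage costs $O(n+\kappa^2+\kappa^2\chi^2)$ oracle calls.

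We address all three with a new algorithm, Accelerated Compositional Stochastic Thresholding (ACST). Our contributions are as follows.

- **No tolerance, at linear sparsity.** ACST converges linearly to the best $k^*$-sparse value whenever $k\ge250\kappa_fk^*$ (Theorem 1). The restricted gradient norm $Q$, which causes the tolerance of CSHT, can even be turned into a gain of order $Q^2$ (Corollary 2).
- **Accelerated complexity.** The cost is given in Table 1 and hides no logarithmic factors. A sharper form depends on the unrestricted norms of gradients and Jacobians only logarithmically (Corollary 1).
- **Optimality.** A matching lower bound shows that estimating the inner function can by itself force this cost (Theorem 2).

| Method | Sparsity $k/k^*$ | Oracle calls per $\log(1/\epsilon)$ | Tolerance |
|---|---|---|---|
| CSHT (WLG) | $O(\kappa^4)$ | $n+\kappa^2+\kappa^2\chi^2$ | positive |
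| Regularized IHT with full gradients (Axiotis and Sviridenko 2022) | $O(\kappa_f)$ | $n\kappa_f$ | none |
| **ACST** | $250\kappa_f$ | $n+\min\{n\sqrt{\kappa_f},n^{3/4}\sqrt{\kappa+\chi}\}$ | none |
| **Lower bound** (regime of Theorem 2) | any | $\min\{n\sqrt{\kappa_f},n^{3/4}\sqrt{\kappa+\chi}\}$ | |

Table 1: Guarantees for problem (1). The constants are defined in Section 4.1.

## 2 Related Work

**AUC Maximization.** Ying, Wen, and Lyu (2016) removed the pairwise structure of the square loss through a saddle-point formulation. Yang et al. (2020) applied stochastic hard thresholding to linear models, with convergence up to a tolerance. WLG, the closest work to ours, treated nonlinear models.

**Compositional Optimization.** Without a sparsity constraint, the known costs per $\log(1/\epsilon)$ include $n+\kappa^4$ and $n+\kappa^3$ (Lian, Wang, and Liu 2017), $n+\kappa^{2.5}$ (Xu and Xu 2021), and $n+\sqrt n\,\kappa$ (Zhang and Xiao 2019). Each paper defines $\kappa$ differently, and each needs global rather than restricted curvature.

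For ordinary finite sums with nonconvex components, $n+n^{3/4}\sqrt\kappa$ is attainable (Allen-Zhu 2018) and is optimal under average smoothness (Zhou and Gu 2019). From that line of work we take the idea of placing momentum around a variance-reduced loop. Our estimator is a weighted, anchored form of the recursive estimators of Nguyen et al. (2017), Cutkosky and Orabona (2019), and Zhang and Xiao (2019).

Our lower bound starts from the chain of Nesterov (2004) and hides its coordinates in the manner of Woodworth and Srebro (2016). Peng, Tang, and Jia (2026) prove related lower bounds for nonconvex and Polyak–Łojasiewicz finite sums.

**Hard Thresholding.** Iterative hard thresholding succeeds at sparsity $O(\kappa_f^2k^*)$ (Jain, Tewari, and Kar 2014), and Shen and Li (2018) analyzed a variance-reduced version. Liu and Barber (2020) and Axiotis and Sviridenko (2022) reached $O(\kappa_fk^*)$ with full gradients and unaccelerated rates. Under a Small-Set Expansion hypothesis, no polynomial-time method lowers this exponent of $\kappa_f$ (Lin, Mirrokni, and Woodruff 2026).

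We use the $k$-support norm (Argyriou, Foygel, and Srebro 2012) and the sampling probabilities of Wangni et al. (2018). Sparsifying a relaxed solution is an established idea; see Shalev-Shwartz, Srebro, and Zhang (2010) and Yi and Li (2026).

## 3 Method

### 3.1 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal P_\Omega$ for restriction to the coordinates in $\Omega$. Let $\|y\|_{[s]}=\max_{|\Omega|\le s}\|\mathcal P_\Omega y\|$. For $\omega\in(0,\infty]$, the problem is
$$\min_{\|w\|_0\le k^*,\ \|w\|\le\omega} f(w)=F(G(w)),\qquad F=\frac1n\sum_{i=1}^nF_i,\quad G=\frac1n\sum_{j=1}^nG_j. \tag{1}$$
Let $w^*$ be a minimizer, and put $\Delta=f(0)-f(w^*)$. The output may have $k\ge k^*$ nonzero entries, and we set $s=3k+k^*$. As in WLG, one oracle call returns the value or the derivative of one $F_i$ or one $G_j$.

### 3.2 Relaxation and Rounding

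Fix an integer $\bar k\ge k^*$. In the variational form of McDonald, Pontil, and Stamos (2014), the squared $\bar k$-support norm is
$$\|w\|_{\rm sp}^2=\min\Big\{\sum_iw_i^2/p_i:\ p\in[0,1]^d,\ \sum_ip_i\le\bar k\Big\},$$
with $0/0=0$. This is a convex function of $w$. Define
$$V(w)=\|w\|_{\rm sp}^2-\|w\|^2,\qquad \mathcal C=\{w:\|w\|_{\rm sp}\le\omega\}.$$
Then $V\ge0$, and $V$ vanishes on $\bar k$-sparse vectors. The convex set $\mathcal C$ contains $w^*$ and lies in the ball of radius $\omega$.

For $0<\gamma<1$, define the shrinkage map
$$\mathcal T_\gamma(a)=\arg\min_{z\in\mathcal C}\ \|z-a\|^2+\gamma V(z).$$
It is a rescaled proximal map of $\|\cdot\|_{\rm sp}^2$, with one extra scalar multiplier if $\omega<\infty$, and it uses no oracle calls. Its objective is $2(1-\gamma)$-strongly convex. Hence $z=\mathcal T_\gamma(a)$ satisfies
$$\|z-a\|^2+\gamma V(z)+(1-\gamma)\|y-z\|^2\le\|y-a\|^2+\gamma V(y)\qquad(y\in\mathcal C). \tag{2}$$

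For an integer $r\ge\bar k$, define a random thresholding operator $\mathcal R_r$ as follows. If $\|v\|_0\le r$, it returns $v$. Otherwise, choose $\tau_r$ so that the numbers $q_i=\min\{1,|v_i|/\tau_r\}$ sum to $r$. Draw exactly $r$ indices with inclusion probabilities $q_i$, by systematic sampling (Madow 1949). Return $v_i/q_i$ on these indices and zero elsewhere.

**Proposition 1.** *(Proof in Appendix A) The vector $\hat v=\mathcal R_r(v)$ is $r$-sparse, and*
$$\mathbb E\hat v=v,\qquad\mathbb E\|\hat v-v\|^2\le(\bar k/r)V(v).$$
*Moreover, $\|\hat v\|_{\rm sp}\le\|v\|_{\rm sp}$ and $V(\hat v)\le V(v)$ with probability one.*

In particular, rounding never leaves $\mathcal C$, so no projection is needed afterwards.

### 3.3 Algorithm

For a sequence $(y_t)$, write $\delta_ty=(t+1)y_t-ty_{t-1}-y_0$. These differences telescope:
$$\sum_{l=1}^t\delta_ly=(t+1)(y_t-y_0). \tag{3}$$

Along the inner iterates $w_0,w_1,\dots$, we start from $\hat G_0=G(w_0)$ and $g_0=\nabla f(w_0)$. For $t\ge1$, draw a batch $\mathcal A_t$ of $b$ indices and then a batch $\mathcal B_t$ of $b$ index pairs, all independent and uniform. Define $\hat G_t$ and $g_t$ by
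$$\delta_t\hat G=\frac1b\sum_{j\in\mathcal A_t}\delta_tG_j(w_\cdot),\qquad \delta_tg=\frac1b\sum_{(i,j)\in\mathcal B_t}\delta_t\hat q_{ij},\qquad \hat q_{ij,t}=\partial G_j(w_t)^\top\nabla F_i(\hat G_t). \tag{4}$$
If $b\ge n$, we use $g_t=\nabla f(w_t)$ instead. Let $A_t=t(t+1)/2$.

**Algorithm 1: Accelerated Compositional Stochastic Thresholding (ACST)**

**Input:** integers $S,N,m,b,k,\bar k$ and a step size $\eta$.

Set $\theta=1/N$, $r=2\bar kN$ and $x=z=\tilde w_0=0$. For each stage $l=1,\dots,S$:

1. Repeat the following *round* $N$ times.
   - Set $c=(1-2\theta)z+2\theta x$.
   - For $t=0,\dots,m$:
     - set $z_t=\mathcal T_{3\theta/4}(c-\eta t\,g_{t-1})$ and $\hat z_t=\mathcal R_r(z_t)$;
     - set $\zeta_t=A_t^{-1}\sum_{t'=1}^tt'\hat z_{t'}$ if $t\ge1$, and $\zeta_0=\hat z_0$;
     - set $w_t=(1-\theta)x+\theta\zeta_t$, and compute $g_t$ if $t<m$.
   - Draw $J=0$ with probability $1/2$, and otherwise uniformly from $\{1,\dots,m\}$.
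   - Update $x\leftarrow w_m$ and $z\leftarrow\mathcal T_\theta(c-\eta J\,\nabla f(w_{J-1}))$.
2. Set $x\leftarrow\mathcal R_k(x)$ and $\tilde w_l=x$.

**Output:** the point $\hat w$ with the smallest value of $f$ among $\tilde w_0,\dots,\tilde w_S$.

Gradient terms multiplied by $t=0$ or $J=0$ are omitted. The momentum variable $z$ is updated with one exact gradient at a random inner iterate. This keeps the bias of (4) from being amplified by acceleration.

## 4 Convergence Analysis

### 4.1 Basic Assumptions

Call a pair $(w,w')$ *admissible* if both points have norm at most $\omega$ and their supports together contain at most $s$ coordinates.

**Assumption 1 (Boundedness).** For all $j$, all $s$-sparse $w$ with $\|w\|\le\omega$, and all $|\Omega|\le s$,
$$\|\partial G_j(w)\|\le B_G,\qquad\|\mathcal P_\Omega\,\partial G_j(w)^\top\|\le B\le B_G.$$

**Assumption 2 (Objective Function Properties).**

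1. Each $\nabla F_i$ is $L_F$-Lipschitz.
2. Each $q_{ij}(w)=\partial G_j(w)^\top\nabla F_i(G(w))$ satisfies, on admissible pairs,
$$\|q_{ij}(w)-q_{ij}(w')\|\le L\|w-w'\|,\qquad\|q_{ij}(w)-q_{ij}(w')\|_{[s]}\le L_0\|w-w'\|.$$
3. On admissible pairs, with $\alpha>0$,
$$\tfrac\alpha2\|w'-w\|^2\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le\tfrac\ell2\|w'-w\|^2 .$$

**Remark 1.** These conditions follow from those of WLG, whose $B_{G,\Omega}$ is our $B$. The constants $L_0$ and $\ell$ add no restriction, since $L_0=L$ and $\ell=L_0$ are always valid. We therefore take $\ell\le L_0\le L$.

Define
$$\kappa_f=\frac\ell\alpha,\quad\kappa=\frac L\alpha,\quad\chi=\frac{B_GBL_F}\alpha,\quad\mu_0=\frac{L_0+B^2L_F}\alpha,\quad\mu=\mu_0\sqrt{\log\frac{e(\kappa+\chi)}{\mu_0}}.$$
Then $\kappa_f\le\mu_0\le\mu\le\kappa+\chi$. Let $Q=\|\nabla f(w^*)\|_{[s]}$.

### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendix B) Let Assumptions 1 and 2 hold, with $\bar k\ge k^*$ and $k\ge250\kappa_f\bar k$. Choose an integer $N\in[4,5\sqrt{\kappa_f}]$ and set*
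$$m=\Big\lceil\frac{216\kappa_f}{N^2}\Big\rceil,\qquad\eta=\frac{12}{\alpha N(m+1)},\qquad b=\Big\lceil\frac{3000\,m\mu^2}{\kappa_f^2}\Big\rceil.$$
*Then $\|\hat w\|_0\le k$, $\|\hat w\|\le\omega$, and*
$$\mathbb Ef(\hat w)-f(w^*)\le(3/4)^{S-1}\Delta.$$

**Remark 2.** The sparsity condition of WLG implies $k\ge272\kappa k^*$. So Theorem 1 with $\bar k=k^*$ applies whenever their corollary does.

**Corollary 1.** *(Proof in Appendix C) Let $\Lambda=\max\{1,\min\{\kappa_f,\mu/\sqrt n\}\}$ and $N=\lceil4\sqrt\Lambda\rceil$. For $0<\epsilon\le1/2$, ACST attains $\mathbb Ef(\hat w)-f(w^*)\le\epsilon\Delta$ with*
$$O\big(n\sqrt\Lambda\log(1/\epsilon)\big)=O\big((n+\min\{n\sqrt{\kappa_f},\ n^{3/4}\sqrt\mu\})\log(1/\epsilon)\big)$$
*oracle calls.*

**Remark 3.** Since $n^{3/4}\sqrt\mu\le n+(\kappa+\chi)^2$, this is never of larger order than the cost of CSHT. For $s\le d$, we have $\|y\|\le\sqrt{d/s}\,\|y\|_{[s]}$, so one can always take $\mu\le\mu_0\sqrt{\log(ed/s)}$. Thus $L$ and $B_G$, which may grow like $\sqrt d$, affect the cost only through a fourth root of a logarithm.

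**Corollary 2.** *(Proof in Appendix C) Let $\omega=\infty$, $k\ge1000\kappa_fk^*$ and $\bar k=\lfloor k/(500\kappa_f)\rfloor$. Then, for $S\ge1$,*
$$\mathbb Ef(\hat w)-f(w^*)\le(3/4)^{S-1}\Delta-\frac{Q^2}{20000\,\ell}.$$

When $Q>0$, the expected objective therefore falls below $f(w^*)$ after finitely many stages. The order $Q^2/\ell$ cannot be improved: for $f(w)=\frac\ell2\|w-a\|^2$, every $k$-sparse point has value at least $f(w^*)-Q^2/(2\ell)$.

### 4.3 Lower Bound

**Theorem 2.** *(Proof in Appendix D) There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*
$$\Lambda:=\min\{K_1,K_2/\sqrt n\}\ge C_0,\qquad 0<\epsilon\le e^{-24},\qquad k^*\ge\sqrt\Lambda\log(1/\epsilon),$$
*and that $d$ is sufficiently large. For every randomized algorithm making at most $c_0n\sqrt\Lambda\log(1/\epsilon)$ oracle calls, there is an instance of (1) with $\omega=\infty$ such that:*

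1. *Assumptions 1 and 2 hold on all of $\mathbb R^d$, with $\kappa_f\le K_1$ and $\kappa+\chi\le K_2$;*
2. *$q_{ij}=\nabla f$ for all $i,j$;*
3. *$\mathbb Ef(\hat w)-f(w^*)>\epsilon\Delta$.*

*The algorithm may query and return dense vectors of any norm.*

**Remark 4.** In this regime, Corollary 1 is optimal up to a constant factor. Lian, Wang, and Liu (2017) asked whether compositional problems can be solved with $O((n+\kappa)\log(1/\epsilon))$ calls. For their first condition number, $\max\{L_F,L\}/\alpha$, the answer is no: taking $K_1=K_2=C_0n$ forces $\Omega(n^{5/4}\log(1/\epsilon))$ calls. The Jacobians in our instance have a very large Lipschitz constant, so the theorem does not cover classes that also bound this constant.

## 5 Application to Nonlinear Sparse AUC Maximization

For a scoring function $h$, the AUC objective is the average of
$$\psi_{ij}(w)=(1-h(w;x_i)+h(w;x_j))^2$$
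over positive examples $i$ and negative examples $j$. In the components used by WLG, the positive examples carry the weight $n/n_+$. Replicating the negative examples leaves $f$ unchanged but can make their $\kappa$ grow like $n/n_+$. The next bound has no such dependence.

**Corollary 3.** *(Proof in Appendix C) Suppose that $f$ satisfies Assumption 2(3). Suppose also that, on admissible pairs, $|h|\le H_0$, $\|\nabla_wh\|\le H_1$, and $\nabla_wh$ is $H_2$-Lipschitz. Put $\kappa_h=(8H_1^2+4(1+2H_0)H_2)/\alpha$. For $k\ge250\kappa_fk^*$, ACST attains $\mathbb Ef(\hat w)-f(w^*)\le\epsilon\Delta$ with*
$$O\big((n+\min\{n\sqrt{\kappa_f},n^{3/4}\sqrt{\kappa_h}\})\log(1/\epsilon)\big)$$
*evaluations of $h$ and $\nabla_wh$.*

## 6 Conclusion

Under the assumptions used for CSHT, sparse compositional problems can be solved with no tolerance, at sparsity linear in the condition number of the objective. The oracle cost is optimal in the regime of Theorem 2. As with CSHT, the guarantees are in expectation. We have not optimized the constants or run experiments. The lower bound does not cover very small $k^*$, or inner maps with only a few sample-dependent coordinates.

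## References

Allen-Zhu, Z. 2018. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*.

Argyriou, A.; Foygel, R.; and Srebro, N. 2012. Sparse prediction with the k-support norm. *NeurIPS*.

Axiotis, K.; and Sviridenko, M. 2022. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*.

Cutkosky, A.; and Orabona, F. 2019. Momentum-based variance reduction in non-convex SGD. *NeurIPS*.

Jain, P.; Tewari, A.; and Kar, P. 2014. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Lian, X.; Wang, M.; and Liu, J. 2017. Finite-sum composition optimization via variance reduced gradient descent. *AISTATS*.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H.; and Barber, R. F. 2020. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*.

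Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*.

McDonald, A. M.; Pontil, M.; and Stamos, D. 2014. New perspectives on k-support and cluster norms. arXiv:1403.1481.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Nguyen, L. M.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

Peng, Y.; Tang, Z.; and Jia, W. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*.

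Shen, J.; and Li, P. 2018. A tight bound of hard thresholding. *JMLR*.

Wang, W.; Liu, D.; and Gu, B. Towards nonlinear sparse AUC maximization via compositional stochastic hard thresholding.

Wangni, J.; Wang, J.; Liu, J.; and Zhang, T. 2018. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*.

Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Xu, Y.; and Xu, Y. 2021. Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217.

Yang, Z.; Zhou, B.; Lei, Y.; and Ying, Y. 2020. Stochastic hard thresholding algorithms for AUC maximization. *ICDM*.

Yi, S.; and Li, Y. 2026. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.

Ying, Y.; Wen, L.; and Lyu, S. 2016. Stochastic online AUC maximization. *NeurIPS*.

Zhang, J.; and Xiao, L. 2019. A stochastic composite gradient method with incremental variance reduction. *NeurIPS*.

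Zhou, D.; and Gu, Q. 2019. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.

## Appendix A: Proof of Proposition 1

We may assume $\|v\|_0>r$. Sparsity and unbiasedness hold by construction.

By Lagrange duality, the minimum defining $\|v\|_{\rm sp}^2$ is attained at $p_i=\min\{1,|v_i|/\tau_{\bar k}\}$. Hence
$$V(v)=\sum_i|v_i|(\tau_{\bar k}-|v_i|)_+,\qquad\mathbb E\|\hat v-v\|^2=\sum_i|v_i|(\tau_r-|v_i|)_+.$$
Since $\sum_i\min\{1,r|v_i|/(\bar k\tau_{\bar k})\}\le r$, we have $\tau_r\le(\bar k/r)\tau_{\bar k}$. The variance bound follows term by term.

On the sampled indices, put $\hat p_i=p_i/q_i\le1$. The sample contains every index with $q_i=1$ and a fixed number of others. On each of those others, $|\hat v_i|=\tau_r$ and $\hat p_i=\tau_r/\tau_{\bar k}$.

Therefore $\sum\hat p_i$, $\sum\hat v_i^2/\hat p_i$ and $\|\hat v\|^2$ are not random, and each equals its expectation. The first two expectations are $\bar k$ and $\|v\|_{\rm sp}^2$, and the third is at least $\|v\|^2$. This gives the last two claims. ∎

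## Appendix B: Proof of Theorem 1

Put $\sigma=\alpha/6$. Fix a comparator $u\in\mathcal C$ and a number $\phi$ with
$$\|u\|_0\le2k+k^*-492\kappa_f\bar k,\qquad\phi\ge f(u)+\sigma V(u). \tag{5}$$
We prove the more general bound
$$\mathbb Ef(\hat w)-\phi\le(3/4)^S\big(f(0)-\phi+\sigma\|u\|^2\big)_+. \tag{6}$$

All iterates lie in $\mathcal C$, by convexity and Proposition 1. Each stage starts from a $k$-sparse $x$, and each round adds at most $mr$ coordinates to it. So within a round, the joint support of $x,\hat z_0,\dots,\hat z_m$ has size at most
$$k+Nmr+r=k+2\bar k(mN^2+N)\le k+492\kappa_f\bar k.$$
By (5), any two convex combinations of these points and $u$ form an admissible pair. The parameter choices also give
$$\theta\le\tfrac14,\qquad 2r\le s,\qquad b\ge4m,\qquad\eta\theta\ell\le\tfrac1{18}.$$

### B.1 An inexact thresholding step

**Lemma 1.** *Let $z=\mathcal T_{3\theta/4}(a)$, $z^\circ=\mathcal T_\theta(a^\circ)$ and $\hat z=\mathcal R_r(z)$. Then*
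$$\mathbb E\|\hat z-a^\circ\|^2+\tfrac\theta8V(z)+(1-\theta)\|u-z^\circ\|^2\le\|u-a^\circ\|^2+\theta V(u)+4\|a-a^\circ\|_{[s]}^2.$$

*Proof.* Let $\hat z^\circ=\mathcal R_r(z^\circ)$ be an independent rounding. The vector $\hat z-\hat z^\circ$ is $s$-sparse, and $\bar k/r=\theta/2$. Proposition 1 gives
$$\begin{aligned}2\langle a-a^\circ,z-z^\circ\rangle&=2\,\mathbb E\langle a-a^\circ,\hat z-\hat z^\circ\rangle\\&\le4\|a-a^\circ\|_{[s]}^2+\tfrac14\|z-z^\circ\|^2+\tfrac\theta8\big(V(z)+V(z^\circ)\big).\end{aligned}$$

Apply (2) to $z$ with $y=z^\circ$. Replacing $a$ by $a^\circ$ on both sides adds exactly $2\langle a-a^\circ,z-z^\circ\rangle$ to the right. Thus
$$\|z-a^\circ\|^2+\tfrac{5\theta}8V(z)\le\|z^\circ-a^\circ\|^2+\theta V(z^\circ)+4\|a-a^\circ\|_{[s]}^2.$$
Now apply (2) to $z^\circ$ with $y=u$, and use $\mathbb E\|\hat z-a^\circ\|^2\le\|z-a^\circ\|^2+\frac\theta2V(z)$. ∎

### B.2 The gradient estimator

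**Lemma 2.** *Let $\xi_t$ be adapted random vectors with $\|\xi_t\|_{[s]}\le a_t$ and $\|\xi_t\|\le\Xi a_t$, where $a_t$ is predictable and $\Xi\ge1$ is constant. Then*
$$\mathbb E\Big\|\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)\Big\|_{[s]}^2\le81\log(e\Xi)\sum_t\mathbb Ea_t^2.$$

*Proof.* Split $\xi_t$ into its $s$ largest entries and a remainder $\xi_t'$. By orthogonality, the centered first parts have a sum with root mean square at most $(\sum\mathbb Ea_t^2)^{1/2}$.

Let $q=2\log(e\Xi)\ge2$. Since $\|\xi_t'\|_\infty\le a_t/\sqrt s$, interpolation gives
$$s^{1/2-1/q}\|\xi_t'\|_q\le\Xi^{2/q}a_t\le ea_t.$$
Hölder's inequality gives $\|y\|_{[s]}\le s^{1/2-1/q}\|y\|_q$. For $q\ge2$, martingale differences $y_t$ satisfy $\mathbb E\|\sum y_t\|_q^2\le(q-1)\sum\mathbb E\|y_t\|_q^2$ (Pinelis 1994).

The centered remainders therefore contribute at most $2e\sqrt{q-1}\,(\sum\mathbb Ea_t^2)^{1/2}$ in root mean square. Finally, $1+2\sqrt2\,e<9$. ∎

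In the next two lemmas, expectations are conditional on the start of a round. Put
$$D_t=t\|w_t-w_{t-1}\|+\|w_t-w_0\|,\qquad D=\sum_{t=1}^{m}\mathbb ED_t^2.$$

**Lemma 3.** *For $0\le t<m$, we have $(t+1)^2\,\mathbb E\|g_t-\nabla f(w_t)\|_{[s]}^2\le361\alpha^2\mu^2D/b$.*

*Proof.* We may assume $b<n$. Let $\varepsilon_t=(t+1)\|\hat G_t-G(w_t)\|/B$. By (3) and (4), the sequence $(t+1)(\hat G_t-G(w_t))$ is a martingale. Since $\|\delta_tG_j(w_\cdot)\|\le BD_t$, we get $\mathbb E\varepsilon_t^2\le D/b$.

The vector $(t+1)(\hat q_{ij,t}-q_{ij}(w_t))$ has $[s]$-norm at most $B^2L_F\varepsilon_t$ and Euclidean norm at most $B_GBL_F\varepsilon_t$. With $a_t=D_t+\varepsilon_t+\varepsilon_{t-1}$, it follows that
$$\|\delta_t\hat q_{ij}\|_{[s]}\le\alpha\mu_0a_t,\qquad\|\delta_t\hat q_{ij}\|\le\alpha(\kappa+\chi)a_t.$$
The number $a_t$ is determined before $\mathcal B_t$ is drawn, and
$$\Big(\sum_t\mathbb Ea_t^2\Big)^{1/2}\le\sqrt D+2\sqrt{mD/b}\le2\sqrt D.$$

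Let $\bar g_t$ be the average of $\hat q_{ij,t}$ over all $i,j$. By (3), $(t+1)(g_t-\bar g_t)$ is the sum of the centered samples in (4), each divided by $b$. Lemma 2 bounds its root mean square $[s]$-norm by $18\alpha\mu\sqrt{D/b}$.

The bias satisfies $(t+1)\|\bar g_t-\nabla f(w_t)\|_{[s]}\le\alpha\mu_0\varepsilon_t$, which adds at most $\alpha\mu\sqrt{D/b}$. ∎

### B.3 One round

**Lemma 4.** *Let*
$$\Phi(x,z)=f(x)-\phi+\tfrac\sigma{32}V(x)+\sigma(1-\theta)\|z-u\|^2.$$
*A round taking $(x,z)$ to $(x_+,z_+)$ satisfies $\mathbb E\Phi(x_+,z_+)\le(1-\theta)\Phi(x,z)$.*

*Proof.* Define
$$Z=m\,\mathbb E\|\hat z_0-c\|^2+\sum_{t=1}^m\mathbb E\|\hat z_t-c\|^2,\qquad W=\sum_{t=1}^m\mathbb EV(z_t),$$
$$I=\sum_{t=1}^mt\,\mathbb E\langle\nabla f(w_{t-1}),\hat z_t-u\rangle.$$

*Step 1: movement and estimation error.* Jensen's inequality and $\sum_{t\ge l}1/A_t=2/l$ give $\sum_{t=0}^m\mathbb E\|\zeta_t-c\|^2\le2Z$. Hence
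$$\sum_{t=1}^m\mathbb E\|\hat z_t-\zeta_{t-1}\|^2\le(1+\sqrt2)^2Z\le6Z. \tag{7}$$
We have $w_t-w_{t-1}=\theta(t/A_t)(\hat z_t-\zeta_{t-1})$ with $t^2/A_t\le2$, and $w_t-w_0=\theta(\zeta_t-\hat z_0)$. Minkowski's inequality gives
$$D\le(2\sqrt6+\sqrt2+1)^2\theta^2Z\le54\theta^2Z.$$
By Lemma 3 and $\eta\theta\ell\le1/18$,
$$4\eta^2\sum_{t=1}^mt^2\,\mathbb E\|g_{t-1}-\nabla f(w_{t-1})\|_{[s]}^2\le\frac{4\cdot361\cdot54}{324}\cdot\frac{m\mu^2}{\kappa_f^2b}\,Z\le\frac Z{12}. \tag{8}$$

*Step 2: thresholding.* Apply Lemma 1, conditionally on the past, with $a=c-\eta tg_{t-1}$ and $a^\circ=c-\eta t\nabla f(w_{t-1})$. Sum over $t=1,\dots,m$, and add $m$ copies of the case $t=0$. These weights are $2m$ times the law of $J$. Expanding the squares and using (8),
$$2\eta I+\tfrac{11}{12}Z+\tfrac\theta8W+2m(1-\theta)\mathbb E\|u-z_+\|^2\le2m\big(\|u-c\|^2+\theta V(u)\big). \tag{9}$$

*Step 3: descent.* Let $v=(1-\theta)x+\theta u$. Then $A_t(w_t-w_{t-1})=t(v-w_{t-1})+\theta t(\hat z_t-u)$. Use the upper bound of Assumption 2(3) on $(w_{t-1},w_t)$ and the lower bound on $(w_{t-1},v)$:
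$$A_tf(w_t)\le A_{t-1}f(w_{t-1})+tf(v)+\theta t\langle\nabla f(w_{t-1}),\hat z_t-u\rangle+\ell\theta^2\|\hat z_t-\zeta_{t-1}\|^2.$$
Sum over $t$, and use (7), $12\eta\theta\ell\le2/3$ and $\theta/(2\eta A_m)=\sigma/(2m)$. This gives
$$\mathbb Ef(x_+)\le f(v)+\frac\sigma{2m}\Big(2\eta I+\frac23Z\Big).$$
Combining with (9),
$$\mathbb Ef(x_+)+\sigma(1-\theta)\mathbb E\|u-z_+\|^2+\frac{\sigma Z}{8m}+\frac{\sigma\theta W}{16m}\le f(v)+\sigma\|u-c\|^2+\sigma\theta V(u). \tag{10}$$

Restricted strong convexity and the definition of $c$ give
$$f(v)\le(1-\theta)f(x)+\theta f(u)-3\sigma\theta(1-\theta)\|u-x\|^2,$$
$$\|u-c\|^2\le(1-2\theta)\|u-z\|^2+2\theta\|u-x\|^2-2\theta\|c-x\|^2.$$
Since $3(1-\theta)\ge2$, the right side of (10) is at most
$$(1-\theta)f(x)+\theta\phi+\sigma(1-\theta)^2\|u-z\|^2-2\sigma\theta\|c-x\|^2. \tag{11}$$

*Step 4: the sparsity penalty.* The function $V+\|\cdot-x\|^2$ is convex, and $x_+=(1-\theta)x+\theta\sum_t(t/A_m)\hat z_t$. Using $t/A_m\le2/m$ and $V(\hat z_t)\le V(z_t)$,
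$$\mathbb EV(x_+)\le(1-\theta)V(x)+\theta\Big(\frac{2W}m+\frac{4Z}m+2\|c-x\|^2\Big).$$
Multiply by $\sigma/32$ and add to (10), with its right side replaced by (11). The terms in $W$, $Z$ and $\|c-x\|^2$ are absorbed, which proves the lemma. ∎

### B.4 Completing the proof

The $N$ rounds of a stage give the factor $\rho=(1-1/N)^N\le1/e$. By Proposition 1, the final rounding does not increase $V$, and it raises the expected objective by at most
$$\frac{\ell\bar k}{2k}V(x)\le\frac\sigma{64}V(x).$$

At the end of stage $l$, put
$$E_l=\mathbb Ef(\tilde w_l)-\phi,\qquad P_l=\mathbb E\big[\tfrac\sigma{64}V(\tilde w_l)+\sigma(1-\theta)\|z-u\|^2\big]\ge0.$$
We have shown that $E_{l+1}+P_{l+1}\le\rho(E_l+2P_l)$. Also $\mathbb Ef(\hat w)-\phi\le\min_{l\le S}E_l$.

If some $E_l$ is negative, (6) is immediate. Otherwise $E_l+P_l$ contracts by the factor $2/e<3/4$ at every stage, and (6) follows from $P_0\le\sigma\|u\|^2$.

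Now take $u=w^*$ and $\phi=f(w^*)$, which satisfy (5). The segment from $0$ to $w^*$ is feasible for (1), so $\langle\nabla f(w^*),-w^*\rangle\ge0$. Restricted strong convexity then gives $\sigma\|w^*\|^2\le\Delta/3$. Substituting into (6) proves Theorem 1. ∎

## Appendix C: Proofs of the Corollaries

**Corollary 1.** We have $4\le N\le5\sqrt\Lambda\le5\sqrt{\kappa_f}$ and $m\le15\kappa_f/\Lambda$. A round costs $O(n+m\min\{n,b\})$ calls.

If $\Lambda=\kappa_f$, then $m\le15$. Otherwise $\Lambda\ge\mu/\sqrt n$, so $mb=O(\mu^2/\Lambda^2)=O(n)$. In both cases a stage costs $O(nN)$, including the evaluation of $f(\tilde w_l)$. By Theorem 1, $O(\log(1/\epsilon))$ stages suffice. ∎

**Corollary 2.** Here $\bar k\ge2k^*$, so $k\le750\kappa_f\bar k\le1500\kappa_f(\bar k-k^*)$.

Let $y$ keep the $k$ entries of $\nabla f(w^*)$ that are largest in magnitude. Then $\|y\|^2\ge Q^2/4$. Since $\omega=\infty$, the gradient vanishes on the support of $w^*$, so $y$ and $w^*$ have disjoint supports.

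Put $u=w^*-\lambda y$ with $\lambda=1/(501\ell)$. Choose $p_i=1$ on the support of $w^*$ and $p_i=(\bar k-k^*)/k$ on that of $y$. This shows $\sigma V(u)\le250\ell\lambda^2\|y\|^2$. By smoothness,
$$f(u)+\sigma V(u)\le f(w^*)-\Gamma,\qquad\Gamma=\frac{\|y\|^2}{1002\,\ell}.$$
Thus (5) holds with $\phi=f(w^*)-\Gamma$. Moreover, $\sigma\|u\|^2\le\Delta/3+\Gamma/1000$. By (6),
$$\mathbb Ef(\hat w)-f(w^*)\le-\Gamma+(3/4)^S\big(\tfrac43\Delta+1.001\,\Gamma\big)\le(3/4)^{S-1}\Delta-0.24\,\Gamma.$$
Finally, $0.24\,\Gamma\ge Q^2/(20000\ell)$. ∎

**Corollary 3.** Use the single outer function $F(y)=y$, and use the pair losses $\psi_{ij}$ as inner components. Their gradients are bounded and $\alpha\kappa_h$-Lipschitz on admissible pairs. Since $L_F=0$, we have $\mu\le\kappa_h$.

Appendix B does not depend on the number of components, and Corollary 1 uses $n$ only as the cost of an exact evaluation. That cost is still $O(n)$. Indeed, by Proposition 1 of WLG, $f$ equals $(1-\bar h_++\bar h_-)^2$ plus the two within-class score variances, where $\bar h_\pm$ are the mean scores of the two classes. ∎

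## Appendix D: Proof of Theorem 2

Notation in this appendix is local. The objective is a chain on hidden coordinates. The outer function conceals each link until it is given a key, and the key is the average of $n$ shares held by the inner functions.

Let $a=\Lambda/C_0\ge1$, $t=\lfloor\sqrt a\log(1/\epsilon)/12\rfloor\ge\sqrt a$ and $T=4t$. We show that $nt/2$ calls do not suffice.

The labels are the *nodes* $0,\dots,T$ and the *shares* $(l,j)$ with $0\le l<T$ and $1\le j\le n$. Let $\pi$ be a uniformly random injection from the set $\mathcal L$ of labels into $\{1,\dots,d\}$. Write $x_l=w_{\pi(l)}$ and $\langle w\rangle=\sqrt{1+\|w\|^2}$.

### D.1 The objective

Define $\lambda>0$ by $\cosh\lambda=1+1/a$, so that $\lambda\le\sqrt{2/a}$. Put
$$x_l^\circ=\frac{\sinh(\lambda(T+1-l))}{\sinh(\lambda(T+1))}\ge e^{-\lambda l}\Big(1-\frac l{T+1}\Big),\qquad\beta=2+a(1-x_1^\circ).$$
The inequality follows from the concavity of $y\mapsto1-e^{-y}$. It gives $\beta\le2+a\lambda+a/(T+1)\le4\sqrt a$, and
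$$\sum_{l=t+1}^{2t}(x_l^\circ)^2\ge\frac t4e^{-4\lambda t}\ge\frac{\beta\sqrt\epsilon}{16}. \tag{12}$$

For each $\xi\in(0,1)$, choose a smooth $\varphi_\xi:\mathbb R\to[0,1]$ with $|\varphi_\xi'|,|\varphi_\xi''|\le\xi$. Require it to equal one on $[\log\xi,\infty)$ and zero on $(-\infty,\log\delta(\xi)]$, for some $\delta(\xi)\in(0,\xi)$.

If $\varrho$ is the norm of one or two coordinates of $w$, then $\varphi_\xi(\log(\varrho/\langle w\rangle))$, extended by zero at $\varrho=0$, is smooth. Its gradient is $O(\xi/\varrho)$ and its Hessian is $O(\xi/\varrho^2)$.

Below, $o(1)$ refers to $\xi\to0$ with $a,n,T$ fixed, uniformly in $d$ and $\pi$. We first take $\xi$ small and then take $d$ large. Put $\delta=\delta(\xi)$, $\varrho_l=\|(x_l,x_{l+1})\|$ and $\gamma_l(w)=\varphi_\xi(\log(\varrho_l/\langle w\rangle))$. Define
$$f(w)=(1+a)\|w\|^2-\frac a2x_0^2-\beta x_0-a\sum_{l<T}\gamma_l(w)\,x_lx_{l+1}.$$

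Up to an error $o(1)$ in operator norm, its Hessian is the quadratic form
$$y\mapsto(2+2a)\|y\|^2-ay_{\pi(0)}^2-2a\sum_{l<T}\gamma_l\,y_{\pi(l)}y_{\pi(l+1)}.$$
This form lies between $2\|y\|^2$ and $(2+4a)\|y\|^2$. So $f$ is $1$-strongly convex and $7a$-smooth.

Since $f$ is even in every coordinate outside the chain, its global minimizer has at most $T+1\le k^*$ nonzero entries. It therefore equals $w^*$.

Replacing every $\gamma_l$ by one changes $f$ by at most $aT\xi^2\langle w\rangle^2$. The resulting quadratic has minimizer $(x_l^\circ)$ and minimum $-\beta/2$. Hence
$$w^*_{\pi(l)}=x_l^\circ+o(1),\qquad\Delta=\beta/2+o(1). \tag{13}$$

### D.2 The composition

Let $\tilde x_l=x_l\,\varphi_{\delta/4}(\log(|x_l|/\langle w\rangle))$ and $\delta'=\delta(\delta/4)$. Then $\tilde x_l=x_l$ when $|x_l|\ge\delta\langle w\rangle/4$, and $\tilde x_l=0$ when $|x_l|\le\delta'\langle w\rangle$. With $e_i$ denoting the coordinate vectors of $\mathbb R^d$, define
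$$G_j(w)=\big(w,\ \tilde x_0e_{\pi(0,j)},\dots,\tilde x_{T-1}e_{\pi(T-1,j)}\big),\qquad v_l=\frac1n\sum_je_{\pi(l,j)}.$$
Up to $o(1)$, the gradient of $\tilde x_l$ is $e_{\pi(l)}$ times a number in $[0,1]$. Thus $\|\partial G_j\|\le2$. The key $\sqrt n\,v_l$ is a unit vector.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/8]$ and zero on $[1/4,\infty)$. Let every outer function be
$$F(w,y_0,\dots,y_{T-1})=f(w)+a\sum_{l<T}\gamma_l(w)M_l,$$
where
$$M_l=x_lx_{l+1}\,\psi\Big(\frac{nx_{l+1}^2}{x_l^2}\Big)\Big[1-\psi\Big(\frac{n\|y_l-x_lv_l\|^2}{x_l^2}\Big)\Big]$$
and $M_l=0$ when $x_l=0$. Near a point with $x_l=0$, either $\gamma_l$ or the first $\psi$ factor vanishes. So $F$ is smooth.

*Smoothness constant.* With $Y=\sqrt n\,(x_{l+1},y_l)$, we have $M_l=n^{-1/2}x_l^2\,\Theta(Y/x_l)$, where
$$\Theta(p,y)=p\psi(p^2)-p\psi(p^2)\,\psi(\|y-\sqrt n\,v_l\|^2).$$
Each summand is supported in a ball of radius two in the variables it depends on. Its derivatives up to order two are bounded by absolute constants. Hence $(x,Y)\mapsto x^2\Theta(Y/x)$ has value $O(x^2)$, gradient $O(|x|)$ and Hessian $O(1)$.

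It follows that $M_l$ has value $O(x_l^2)$, gradient $O(|x_l|)$ and Hessian $O(\sqrt n)$. Also $\nabla^2(\gamma_lM_l)=\gamma_l\nabla^2M_l+o(1)$. Each variable occurs in at most two of the $M_l$, so $L_F=O(a\sqrt n)$.

*The composition equals $f$.* Each $\gamma_lM_l$ vanishes in a neighborhood of $G(w)$, as the following cases show.

- If $\varrho_l<\delta\langle w\rangle$, then $\gamma_l$ vanishes nearby.
- If $\varrho_l\ge\delta\langle w\rangle$ and $|x_l|<\delta\langle w\rangle/2$, then $|x_{l+1}|>|x_l|$, so the first $\psi$ factor vanishes nearby.
- If $|x_l|\ge\delta\langle w\rangle/2$, then $y_l=x_lv_l$ at $G(w)$, so the bracket vanishes nearby.

Thus $F(G(w))=f(w)$ and $\nabla F(G(w))=(\nabla f(w),0)$. In particular $q_{ij}=\nabla f$. We may take $\kappa=\kappa_f=7a$ and $\chi=4L_F$. Choose the absolute constant $C_0\ge7$ so that $\kappa+\chi\le C_0a\sqrt n$. This proves claims 1 and 2.

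### D.3 What the oracle reveals

We maintain a frontier $p$ and a set of known labels. Initially $p=0$ and only node $0$ is known. A call to $G_j$ makes the share $(p,j)$ known. Once at least $n/2$ shares of level $p$ are known, we declare all of them and node $p+1$ known, and increase $p$ by one. After at most $nt/2$ calls, $p\le t$.

Let $\delta_0=\min\{\delta'/2,\ \delta/(10\sqrt n)\}$. Call a query *blind* if each of its $d$-dimensional blocks $y$ satisfies $|y_{\pi(\nu)}|\le\delta_0\|y\|$ for every label $\nu$ unknown before the call.

Near a blind query to $G_j$, all $\tilde x_l$ with $l>p$ vanish. The answer therefore involves only labels known after the call.

For a blind query to $F$, write the $l$-th link of $F$ as $-a\gamma_l(x_lx_{l+1}-M_l)$. Links with $l<p$ involve only known labels. Links with $l>p$ vanish nearby, because $\varrho_l<\delta\langle w\rangle$. The same holds for link $p$ if $|x_p|<\delta\langle w\rangle/2$.

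In the remaining case, $nx_{p+1}^2/x_p^2\le1/25$. Fewer than $n/2$ shares of level $p$ are known, so
$$|\langle y_p,\sqrt n\,v_p\rangle|\le(2^{-1/2}+\sqrt n\,\delta_0)\|y_p\|\le0.81\|y_p\|.$$
Every multiple of $y_p$ is thus at squared distance at least $1-0.81^2>1/4$ from $\sqrt n\,v_p$. Hence $M_p=x_px_{p+1}$ nearby, and link $p$ again vanishes.

Now fix the algorithm's random bits. Run it against a simulated oracle that sets the blocks with $l>p$ in $G_j$ to zero and drops the links with $l\ge p$ from $F$. Given the history and the values of the known labels, each unknown label is uniform over the unused coordinates.

A vector $y$ has at most $\delta_0^{-2}$ entries exceeding $\delta_0\|y\|$ in magnitude. So the probability that some query, or the output, is not blind is at most
$$\frac{(nt/2+1)(T+1)|\mathcal L|}{\delta_0^2\,(d-|\mathcal L|)},$$
which is at most $1/2$ for large $d$. Outside this event, the simulated and real runs coincide.

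### D.4 Completing the proof

A blind output satisfies
$$\|(\hat w_{\pi(l)})_{l>t}\|\le\sqrt T\delta_0\big(\|w^*\|+\|\hat w-w^*\|\big).$$
Since $\delta_0=o(1)$, (12) and (13) give $\|\hat w-w^*\|^2\ge\beta\sqrt\epsilon/16-o(1)$ with probability at least $1/2$.

On every outcome, $f(\hat w)-f(w^*)\ge\frac12\|\hat w-w^*\|^2$. For small $\xi$ we therefore have
$$\mathbb Ef(\hat w)-f(w^*)\ge\frac{\beta\sqrt\epsilon}{64}-o(1)\ge\frac{\sqrt\epsilon}{33}\,\Delta>\epsilon\Delta.$$
This expectation includes the choice of $\pi$, and $\Delta$ does not depend on $\pi$. So the inequality holds for some fixed $\pi$. Finally, $nt/2\ge n\sqrt a\log(1/\epsilon)/48$, which proves the theorem with $c_0=1/(48\sqrt{C_0})$. ∎
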